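\documentclass{llncs}
\usepackage{amsmath,amssymb}
\def\code#1{\texttt{#1}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\last}{\mathrm{last}}
\newcommand{\ph}{\mathit{ph}}

\begin{document}

\title{Ordinal preference theories and pinwheel schedules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Logical conditional preference (LCP) theories state preferences as Datalog
rules, kept apart from the facts that list the values of each feature. Rules
that pass the consistency check on one domain may fail it on a larger one.
This paper asks for which domain sizes a passed check is final.

We study {\em ordinal} theories, which have no constants or hard constraints
and only compare values of the same feature. For flat ordinal theories on
$N\ge2$ features, sizes $m_1,\ldots,m_N\ge 2$ have this property exactly when
the {\em pinwheel scheduling} instance $(m_1,\ldots,m_N)$ is schedulable. If
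all features have $m$ values, the threshold is $m=N$. Consistency of these
theories is polynomial for $m\ge N$, and PSPACE-complete for
$m\ge N-N^{\varepsilon}$, for each $\varepsilon>0$. For recursive ordinal rules
with at most $b$ goals, where $b\ge2$ is fixed, the threshold rises to
$2^{2^{N+O(\log N)}}$.
\end{abstract}

\section{Introduction}

Qualitative preferences over outcomes with many features are usually given by
local statements, as in CP-nets \cite{cpnets} and CP-theories \cite{wilson}.
The statements are {\em consistent} if the dominance relation they generate has
no cycle. For generalized CP-nets, checking this is PSPACE-complete
\cite{gltw}.

Cornelio, Loreggia and Saraswat \cite{lcp} recast these languages as constraint
Datalog programs, called {\em LCP theories}. A CP-table is tied to the values
it lists. An LCP rule need not name any value, since the values come from
separate domain predicates. For instance, ``I prefer a hotel that is better in
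two of breakfast, location and comfort'' becomes:
{\footnotesize
\begin{verbatim}
  d(o(_,X2,X3),o(_,Y2,Y3)) :- X2>Y2, X3>Y3.
  d(o(X1,_,X3),o(Y1,_,Y3)) :- X1>Y1, X3>Y3.
  d(o(X1,X2,_),o(Y1,Y2,_)) :- X1>Y1, X2>Y2.
\end{verbatim}}
\noindent These rules keep their meaning when a rating scale is refined, so one
can ask: {\em on which domains does a successful consistency check guarantee
consistency on all domains?} We call such domain sizes {\em conclusive}.

The number of outcomes is a poor guide. The theory above is consistent when the
features have $2$, $3$ and $1000$ values. With $2$, $4$ and $4$ values it has
the cycle
\[
(1,2,4)\succ(2,1,3)\succ(1,4,2)\succ(2,3,1)\succ(1,2,4).
\]

This paper studies the question for {\em ordinal} rules, which use no constants
and only compare values of the same feature. A flat ordinal rule may require
some features to rise, some to fall and some to stay equal, and may be
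indifferent to the rest. For such rules the answer comes from real-time
scheduling. A {\em pinwheel schedule} \cite{holte} for $(m_1,\ldots,m_N)$
performs one of $N$ tasks in each time slot, so that task $i$ is performed at
least once in any $m_i$ consecutive slots. We prove that sizes
$m_1,\ldots,m_N\ge2$ are conclusive for flat ordinal theories if and only if
such a schedule exists (Theorem~\ref{th:main}). For example, the schedule
$1,2,1,3,1,2,1,3,\ldots$ shows that the $32$ outcomes of the domain $(2,4,4)$
suffice to test {\em every} flat ordinal theory on three features. By a theorem
of Kawamura \cite{kawamura}, the condition $\sum_i 1/m_i\le 5/6$ is always
sufficient, and the constant is best possible.

The closest earlier work concerns lexicographic preferences and voting.
Fishburn \cite{fishburn} derives lexicographic orders from the assumption that
a weak order depends only on feature-by-feature comparisons. Blau and Deb
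\cite{blaudeb} assume only acyclicity, and obtain a hierarchy of vetoers for
neutral monotonic voting rules; see also \cite{blairpollak}. The {\sc Sieve}
test of qualitative numeric planning \cite{sieve} rests on a similar hierarchy.
Thus it is in essence known that consistency on {\em large enough} domains
forces a lexicographic structure. The voting results count alternatives, and
leave unrestricted the number of levels that each voter can distinguish. We
determine exactly which numbers of levels force the structure, with no
monotonicity assumption. To our knowledge the connection with pinwheel
scheduling is new. Preferences defined by order constraints are also studied in
databases \cite{chomicki}, and \cite{bienvenu} considers the problem of
deciding whether preference rules over facts are acyclic on every dataset.

The threshold also matters computationally. Suppose that all $N$ features have
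$m$ values. For $m\ge N$, consistency of flat ordinal theories can be decided
in polynomial time. It becomes PSPACE-complete once $m$ may fall short of $N$
by $N^{\varepsilon}$ (Theorems~\ref{th:easy} and~\ref{th:hard}). Finally, the
recursive rules of \cite{lcp}, in which one preference depends on others, move
the threshold from linear to doubly exponential (Theorem~\ref{th:rec}).

\paragraph{Rest of the paper.} Section~\ref{sec:bg} recalls LCP theories and
pinwheel scheduling. Section~\ref{sec:ord} defines ordinal theories,
characterizes the conclusive sizes for flat ones, and bounds them for recursive
ones. Section~\ref{sec:alg} treats the complexity of consistency.
Section~\ref{sec:concl} lists open questions.

\section{Background}\label{sec:bg}

Throughout there are $N\ge2$ features. A {\em size vector} is a tuple
$\m=(m_1,\ldots,m_N)$ of integers $m_i\ge2$. It gives feature $i$ the ordered
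domain $\{1,\ldots,m_i\}$. We impose no hard constraints, so every tuple of
values is an {\em outcome}.

\subsection{LCP theories}

An LCP theory \cite{lcp} defines a relation \code{d/2} on outcomes, read ``is
directly preferred to''. Its transitive closure is the dominance relation
\code{dom/2}. We consider finite sets of rules of the form
{\footnotesize
\begin{verbatim}
  d(S,T) :- c, dom(U1,V1), ..., dom(Uk,Vk).
\end{verbatim}}
\noindent Here the arguments are terms \code{o(X1,...,XN)} denoting outcomes,
\code{c} is a constraint, and the \code{dom} atoms are the {\em goals}. A rule
is {\em flat} if it has no goals and {\em recursive} otherwise. A theory
denotes its least model, with variables ranging over the feature domains. It is
{\em consistent on $\m$} if no fact \code{dom(s,s)} is derivable over the
domains given by $\m$.

\subsection{Pinwheel scheduling}

\begin{definition}[\cite{holte}]
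A {\em schedule} for $\m$ is a map $f:\mathbb{Z}\to\{1,\ldots,N\}$ that, for
each $i$, takes the value $i$ in every interval of $m_i$ consecutive integers
({\em slots}). The vector $\m$ is {\em schedulable} if it has a schedule.
\end{definition}

Counting slots shows that a schedulable vector has {\em density}
$\sum_i1/m_i\le1$. The vector $(2,3,M)$ is never schedulable: a slot of task
$3$ must lie between two slots of task $1$, and these three slots miss task
$2$. Kawamura \cite{kawamura} proved that every vector of density at most $5/6$
is schedulable. Deciding schedulability, with the $m_i$ in binary, was shown to
be NP-hard in \cite{km} and PSPACE-complete in \cite{fotakis}. We use these
results only in Corollary~\ref{cor:sizes}.

\section{Ordinal preference theories}\label{sec:ord}

\begin{definition}[Ordinal theory]
A rule is {\em ordinal} if it contains no constants, each variable belongs to a
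single feature and occurs in the head or in a goal, and the constraint is a
conjunction of comparisons ($<,\le,=,\ne$) between variables of the same
feature. A theory is ordinal if all its rules are.
\end{definition}

A derivation remains valid when values are added to the domains. So an ordinal
theory that is inconsistent on $\m$ is inconsistent on all larger size vectors.

\begin{definition}[Conclusive sizes]
A size vector $\m$ is {\em conclusive} for a class of ordinal theories on $N$
features if every theory of the class that is consistent on $\m$ is consistent
on all size vectors.
\end{definition}

\begin{example}[All but one]
The flat ordinal theory $A_N$ has $N$ rules. Rule $i$ prefers $s$ to $t$ if
$s_j>t_j$ for all $j\ne i$, whatever the values of feature $i$. The hotel
theory of the introduction is $A_3$.
\end{example}

The {\em sign vector} of a pair $(s,t)$ is the vector in $\{+,0,-\}^N$ whose
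$i$th entry is the sign of $s_i-t_i$. A flat ordinal rule constrains each entry
separately. It therefore derives \code{d(s,t)} exactly when the sign vector
lies in a certain {\em box} $B_1\times\cdots\times B_N$, with
$B_i\subseteq\{+,0,-\}$. We discard rules with an empty box, and write
$\Sigma(P)$ for the union of the boxes of a flat ordinal theory $P$. Every set
of sign vectors arises in this way, using one rule per vector.

We call $P$ {\em lexicographic} if there are an ordering of the features and
signs $\sigma_i\in\{+,-\}$ such that every $x\in\Sigma(P)$ is nonzero and has
$x_i=\sigma_i$ at the first feature $i$ where it is nonzero. Dominance is then
contained in a strict lexicographic order, so $P$ is consistent on all size
vectors.

\begin{theorem}[Conclusive sizes for flat theories]\label{th:main}
For every size vector $\m$ the following are equivalent.
\begin{enumerate}
\item[(a)] $\m$ is schedulable.
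\item[(b)] Every flat ordinal theory that is consistent on $\m$ is
lexicographic.
\item[(c)] $\m$ is conclusive for flat ordinal theories.
\item[(d)] $A_N$ is inconsistent on $\m$.
\end{enumerate}
\end{theorem}

The substance is the implication from (a) to (b). We translate it into a
statement about words, and then prove that statement.

\subsection{Words and balanced sets}

Consider words whose letters are sign vectors. Given a word $w$ and a feature
$j$, list the $j$th entries of the letters and delete the zeros. The maximal
blocks of equal signs in this list are the {\em runs} of $j$ in $w$. The word
is {\em admissible} if, for each $j$, all runs of $j$ have length less than
$m_j$.

\begin{lemma}\label{lem:words}
The sign vectors along any chain of outcomes over $\m$ form an admissible word.
A flat ordinal theory $P$ is inconsistent on $\m$ if and only if there are
arbitrarily long admissible words over $\Sigma(P)$.
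\end{lemma}
\begin{proof}
During a run of length $r$, a feature takes $r+1$ distinct values. This proves
the first claim, and repeating a cycle gives arbitrarily long admissible words.

Conversely, an admissible word can be realized by a chain, one feature at a
time. In a run of $r<m_j$ plus signs, let feature $j$ take the values
$m_j,m_j-1,\ldots,m_j-r+1$ and then $1$. In a run of $r$ minus signs, let it
take the values $1,2,\ldots,r$ and then $m_j$. At a zero it keeps its value.
Runs alternate in sign, so each starts where the previous one ended. A chain
with $\prod_j m_j$ steps repeats an outcome. \qed
\end{proof}

A set $\Gamma$ of sign vectors is {\em balanced} on a nonempty set $J$ of
features if its members vanish outside $J$ and, at each $j\in J$, both $+$ and
$-$ occur among them. The next lemma is the elimination argument of
\cite{blaudeb,sieve} in our notation.

\begin{lemma}\label{lem:sieve}
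A flat ordinal theory $P$ is lexicographic if and only if $\Sigma(P)$ contains
neither the zero vector nor a balanced subset. This can be tested in polynomial
time.
\end{lemma}
\begin{proof}
The zero vector is excluded by definition. A subset balanced on $J$ violates
the lexicographic condition at the first feature of $J$, whatever the ordering.

Conversely, let $\Sigma_J$ be the set of members of $\Sigma(P)$ that vanish
outside $J$. Start with $J=\{1,\ldots,N\}$. While there is $j\in J$ at which
some nonzero sign does not occur in $\Sigma_J$, let $\sigma_j$ be the opposite
sign, put $j$ next in the ordering, and remove it from $J$. If the process
stops with $J\ne\emptyset$, then $\Sigma_J$ is balanced on $J$. Otherwise take
a nonzero $x\in\Sigma(P)$, with first nonzero feature $j$. Then $x$ was in
$\Sigma_J$ when $j$ was chosen, so $x_j=\sigma_j$.

A sign occurs in $\Sigma_J$ at $j\in J$ exactly when some box has that sign in
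$B_j$ and has $0\in B_i$ for all $i\notin J$. The zero vector is detected in
the same way, so the test is polynomial. \qed
\end{proof}

\subsection{From schedules to cycles}

\begin{proposition}\label{prop:key}
If $\m$ is schedulable and $\Gamma$ is balanced, then there are arbitrarily
long admissible words over $\Gamma$.
\end{proposition}

The obvious strategy is to write, in each slot, a letter that reverses the
direction of the scheduled feature $j$. This misses by one: the reversing
letter starts a new run, and the next $m_j-1$ letters may all extend it.
Instead we keep the last letter provisional. It may serve several slots, and we
commit it only when we have a successor that saves the missing step.

\begin{proof}
Let $\Gamma$ be balanced on $J$, and ignore the features outside $J$. Giving
their slots to any one member of $J$, we obtain a schedule $f:\mathbb{Z}\to J$.
The {\em age} of $j$ at slot $t$ is
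\[
a_j(t)=t-\max\{g\le t: f(g)=j\}.
\]
Thus $a_j(t)<m_j$, and $a_j(t)\ge1$ unless $f(t)=j$.

Fix a word $z$ that lists all of $\Gamma$. For a word $w$ over $\Gamma$, let
$\last_j(w)$ be the last nonzero $j$th entry in $zw$. Let $r_j(w)$ be the
length of the last run of $j$ in $w$ alone, or $0$ if there is none. The
letters that {\em turn} $j$ after $w$ form the nonempty set
\[
T_j(w)=\{x\in\Gamma: x_j=-\last_j(w)\}.
\]
Then $r_j(wx)$ equals $1$ if $x\in T_j(w)$, equals $r_j(w)$ if $x_j=0$, and
equals $r_j(w)+1$ otherwise.

\paragraph{Configurations.}
A {\em configuration} $(w,u,p,t)$ consists of a committed word $w$, a
provisional letter $u\in\Gamma$, and slots $p\le t$. Writing
$F=\{f(p),\ldots,f(t)\}$, we require:
\begin{enumerate}
\item[(C1)] $wu$ is admissible, and $r_j(wu)\le a_j(p)$ for all $j\ne f(p)$.
\item[(C2)] For every $j$, either $r_j(w)\le a_j(p)$ or
$T_{f(p)}(w)\subseteq T_j(w)$.
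\item[(C3)] $u\in T_j(w)$ for all $j\in F$.
\item[(C4)] If $p\le g<g'\le t$, every $x\in\Gamma$ with
$x_{f(g')}=-u_{f(g')}$ has $x_{f(g)}=u_{f(g)}$.
\end{enumerate}
For a first configuration take $w$ empty, $p=t=0$, and any $u\in T_{f(0)}(w)$.
We show that every configuration has a successor, and that the committed word
grows without bound.

Fix a configuration. For $p\le g\le t$, let $x^g$ be the last letter of $zw$
that is nonzero at $f(g)$. For all $g,g'$ in $[p,t]$ we have
\begin{equation}\label{eq:tri}
x^g_{f(g')}=
\begin{cases}
u_{f(g')} & \text{if } g'<g,\\
-u_{f(g')} & \text{if } g'=g,\\
0 & \text{if } g'>g.
\end{cases}
\end{equation}
The middle line is (C3), and the first then follows from (C4). For the third,
let $g'>g$. By the first two lines, $x^{g'}$ and $x^g$ have opposite nonzero
entries at $f(g)$, so $x^g$ comes strictly later in $zw$. All letters after
$x^{g'}$ vanish at $f(g')$, which proves the third line. In particular the
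features $f(p),\ldots,f(t)$ are distinct.

Put $k=f(t+1)$ and $K=T_k(wu)$. Call a slot $g\in[p,t]$ {\em open} if some
$v\in K$ has $v_{f(g)}\ne u_{f(g)}$. Observe that
\begin{equation}\label{eq:rep}
\text{if $k\in F$, then slot $t$ is open.}
\end{equation}
Indeed, if $k=f(g)$ then $x^g\in K$, and by (\ref{eq:tri}) this letter differs
from $u$ at $f(t)$.

\paragraph{Case 1: no slot is open and $u\in T_k(w)$.}
The successor is $(w,u,p,t+1)$. Conditions (C1) and (C2) are unchanged, and
(C3) holds by assumption. Since $K=\{x\in\Gamma:x_k=-u_k\}$, the new instances
of (C4) say exactly that no slot is open.

\paragraph{Case 2: no slot is open and $u\notin T_k(w)$.}
Now $\last_k(wu)=\last_k(w)$, so $K=T_k(w)$. Every letter of $K$ agrees with
$u$ on $F$, so $K\subseteq T_j(w)$ for all $j\in F$. As $u\notin K$,
\begin{equation}\label{eq:shrink}
T_k(w)\subsetneq T_{f(p)}(w).
\end{equation}
Discard $u$, choose any $v\in K$, and pass to $(w,v,t+1,t+1)$. Then (C3) holds
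and (C4) is vacuous. The word $w$ is admissible, and we check the rest of (C1)
and (C2) feature by feature.

If $K\subseteq T_j(w)$, then (C2) holds for $j$, and $r_j(wv)=1$ gives (C1).
Otherwise $j\notin F\cup\{k\}$, and $T_{f(p)}(w)\not\subseteq T_j(w)$ by
(\ref{eq:shrink}). The old (C2) gives $r_j(w)\le a_j(p)$. Hence both $r_j(w)$
and $r_j(wv)$ are at most $a_j(p)+1\le a_j(t+1)<m_j$.

\paragraph{Case 3: some slot is open.}
Let $h$ be the last open slot, and choose $v\in K$ with
$v_{f(h)}\ne u_{f(h)}$. Put
\[
w'=w\,u\,x^{h+1}\cdots x^{t},
\]
so that $w'=wu$ if $h=t$. The successor is $(w',v,t+1,t+1)$.

For $g>h$ the letter $x^g$ differs from $u$ at $f(g)$, and $g$ is not open, so
$x^g\notin K$. Hence $\last_k(w')=\last_k(wu)$ and $v\in T_k(w')$. This gives
(C3) and $r_k(w'v)=1$. Condition (C4) is vacuous, and (C2) is trivial for
$j=k$. It remains to show that $w'$ is admissible and that
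\begin{equation}\label{eq:goal}
\max\{r_j(w'),\,r_j(w'v)\}\le a_j(t+1)\qquad\text{for all } j\ne k.
\end{equation}
There are three kinds of feature.
\begin{itemize}
\item Let $j\notin F$. By (C1), $r_j(wu)\le a_j(p)$, and at most $t-p$ letters
follow $wu$ in $w'$. So on every prefix of $w'$ extending $wu$, the value of
$r_j$ is at most $a_j(p)+t-p=a_j(t)<m_j$. If $j\ne k$, then
$a_j(t+1)=a_j(t)+1$, which gives (\ref{eq:goal}).

\item Let $j=f(g)$ with $p\le g\le h$. By (C3) and (\ref{eq:tri}), the letters
$u,x^{h+1},\ldots,x^t$ form a new run of $j$, of length $t+1-h$. If $j=k$, this
length is $1$ by (\ref{eq:rep}). If $j\ne k$, it is at most
$t+1-g=a_j(t+1)<m_j$. By the choice of $v$, that letter can lengthen the run
only when $g<h$. The length is then $t+2-h\le a_j(t+1)$.

\item Let $j=f(g)$ with $h<g\le t$. Then $j\ne k$ by (\ref{eq:rep}), and
$v_j=u_j$ because $g$ is not open. By (\ref{eq:tri}), the $j$th entries of
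$u,x^{h+1},\ldots,x^t,v$ are
\[
u_j,\ \underbrace{0,\ldots,0}_{g-h-1},\ -u_j,\
\underbrace{u_j,\ldots,u_j}_{t+1-g}.
\]
By (C3) they form three new runs, of lengths $1$, $1$ and
$t+1-g=a_j(t+1)<m_j$.
\end{itemize}
Thus the successor is a configuration.

\paragraph{Progress.}
Suppose that Case 3 occurs only finitely often. From then on $w$ is fixed.
Case 1 leaves the finite set $T_{f(p)}(w)$ unchanged, and Case 2 strictly
shrinks it, by (\ref{eq:shrink}). So eventually only Case 1 occurs. This is
impossible, because it lengthens the interval $[p,t]$, whose slots carry
distinct features. Hence Case 3 occurs infinitely often, and each occurrence
lengthens the admissible word $w$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:main}]
Assume (a), and let $P$ be consistent on $\m$. Then $\Sigma(P)$ does not
contain the zero vector. By Proposition~\ref{prop:key} and
Lemma~\ref{lem:words} it has no balanced subset, so Lemma~\ref{lem:sieve} gives
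(b). Lexicographic theories are consistent on all size vectors, so (b) implies
(c).

Let $e^i$ have $-$ at feature $i$ and $+$ elsewhere. All powers of the word
$e^1\cdots e^N$ are admissible for $(N,\ldots,N)$. So $A_N$ is inconsistent on
that vector, and (c) implies (d).

Finally assume (d). Repeat a cycle of $A_N$ in both directions, and let $f(t)$
be the index of a rule used at step $t$. Feature $i$ strictly decreases at each
step with $f(t)\ne i$, and this cannot happen $m_i$ times in a row. So $f$ is a
schedule. \qed
\end{proof}

\subsection{Consequences}

\begin{corollary}\label{cor:sizes}
For flat ordinal theories on $N$ features:
\begin{enumerate}
\item $(m,\ldots,m)$ is conclusive if and only if $m\ge N$.
\item Every $\m$ with $\sum_i1/m_i\le5/6$ is conclusive. No larger constant
works, already for $N=3$. No $\m$ with $\sum_i 1/m_i>1$ is conclusive.
\item Given $N$ and $\m$ in binary, deciding whether $\m$ is conclusive is
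PSPACE-complete.
\end{enumerate}
\end{corollary}
\begin{proof}
Combine Theorem~\ref{th:main} with the facts in Section~\ref{sec:bg}. For
item~1 use the round-robin schedule and the density bound. For the sharpness in
item~2 use $(2,3,M)$ with $M$ large. For item~3, note that pinwheel instances
with a single task, or with a period equal to $1$, are trivial. \qed
\end{proof}

The theorem extends to conditional statements such as ``on business trips I
prefer the better location''. Add {\em context} features with fixed finite
domains. Each rule must leave them unchanged, and may impose any constraint on
them alone. The context is constant along a cycle, and each context selects a
flat ordinal theory. So the conclusive sizes of the $N$ ordered features are
again the schedulable ones. The lexicographic order may now depend on the
context.

There is also a reading in terms of voting. Let voter $i$ rank alternatives by
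a weak order with at most $m_i$ indifference classes. A neutral rule that
satisfies independence of irrelevant alternatives is given by the set $\Sigma$
of sign vectors that yield a strict social preference. It is {\em Paretian} if
$(+,\ldots,+)\in\Sigma$. Voter $i$ has a {\em veto} if $x_i\ne-$ for all
$x\in\Sigma$. Call the rule {\em acyclic} if no such profile, on any finite set
of alternatives, produces a cycle.

\begin{corollary}
Every acyclic Paretian rule of this kind gives some voter a veto if and only if
$\m$ is schedulable.
\end{corollary}
\begin{proof}
A profile maps alternatives to outcomes, so acyclicity is consistency on $\m$.
If $\m$ is schedulable, an acyclic rule is lexicographic. Its first feature $i$
has $\sigma_i=+$ by the Pareto condition, so voter $i$ has a veto. Otherwise
$A_N$ is acyclic and Paretian, and gives nobody a veto. \qed
\end{proof}

\subsection{Recursive ordinal theories}

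A flat ordinal rule sees only the direction in which each feature moves.
Recursive rules can also measure distances, and can use the other features as a
binary counter while doing so.

\begin{theorem}[Conclusive sizes for recursive theories]\label{th:rec}
\begin{enumerate}
\item There is an ordinal theory with $N+1$ rules, each with at most two goals,
that is consistent on $\m$ if and only if $m_N\le 2^{2^{N-1}-1}$.
\item Let $b\ge1$ and $M=(4Nb)^{(N+1)2^N}$. Then $(M,\ldots,M)$ is conclusive
for ordinal theories with at most $b$ goals per rule.
\end{enumerate}
Hence, for fixed $b\ge2$, the least conclusive common domain size is
$2^{2^{N+O(\log N)}}$.
\end{theorem}
\begin{proof}
1. Put $n=N-1$ and $C=2^n-1$. Write $S_i$ for the $i$th variable of a term $S$.
The {\em base rule} derives \code{d(S,T)} when $S_i>T_i$ for all $i$. For
$1\le k\le n$, the $k$th {\em step rule} derives \code{d(S,T)} from the goals
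\code{dom(U,V)} and \code{dom(U',V')} under the constraints
\[
\begin{array}{ll}
S_N=U_N,\quad V_N=U'_N,\quad V'_N=T_N,\qquad & \\
U'_i=U_i,\quad V'_i=V_i & (i\le n),\\
U_i=V_i,\quad S_i>T_i & (i<k),\\
U_k>V_k,\quad S_k=T_k, & \\
S_i=U_i,\quad T_i=V_i & (k<i\le n).
\end{array}
\]
The {\em final rule} derives \code{d(T,S)} from \code{dom(S,T)} when $S_i=T_i$
for all $i\le n$.

Let $\kappa(s,t)$ be the sum of $2^{i-1}$ over all $i\le n$ with $s_i>t_i$. We
claim that, without the final rule, dominance is the relation
\[
D=\{(s,t): s_i\ge t_i \text{ for all } i\le n,\ \
s_N-t_N\ge2^{C-\kappa(s,t)}\}.
\]
The relation $D$ contains the base pairs. It is transitive, because composition
decreases neither $\kappa$ nor the gap in feature $N$. It is closed under the
step rules: the two goals have the same $\kappa$, the head has $\kappa$ one
less, and the gaps add. So dominance is contained in $D$.

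For the converse use downward induction on $\kappa=\kappa(s,t)$. The case
$\kappa=C$ is the base rule. Otherwise let $k$ be least with $s_k=t_k$, and
apply the $k$th step rule. Take $U_i=V_i=1$ for $i<k$, take $U_k=2$ and
$V_k=1$, and split the gap $s_N-t_N$ into two parts of size at least
$2^{C-\kappa-1}$. Both goals hold by induction.

The final rule applies exactly to the pairs of $D$ with $\kappa=0$. Such a pair
exists if and only if $m_N-1\ge2^C$, and it then yields a cycle. If there is
none, dominance remains $D$, which is irreflexive.

\smallskip
2. We count order types, in the spirit of the analysis of Datalog on linear
orders in \cite{gs}. Interpret the theory with every domain equal to
$\mathbb{Q}$. Let $D_0=\emptyset$. Let $E_{r+1}$ consist of the heads of the
rule instances whose constraints hold and whose goals lie in $D_r$, and let
$D_{r+1}$ be the transitive closure of $E_{r+1}$. These relations increase with
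$r$. They are invariant under order automorphisms of each domain, so membership
depends only on the sign vector.

Over $\mathbb{Q}$, a nonempty word is realized by a chain from $s$ to $t$
exactly when the following holds for each feature $i$: $s_i=t_i$ if no nonzero
sign occurs at $i$, $s_i>t_i$ if $+$ occurs but $-$ does not, and $s_i<t_i$ if
$-$ occurs but $+$ does not. If both occur there is no condition.

This has two consequences. First, each pair in $D_{r+1}$ is joined by an
$E_{r+1}$-chain of at most $2N$ steps, since it is enough to keep one letter
for each feature and sign. Second, for each set $A$ of features, the sign
vectors of $D_r$ with support exactly $A$ form either the empty set or a
subcube of $\{+,-\}^A$. To see this, apply the criterion to a word listing all
of them. Such a set can grow at most $N+1$ times. So the least model is reached
by stage $(N+1)2^N$.

Each pair in $D_r$ has a derivation that mentions at most $g_r$ outcomes, where
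$g_0=0$ and $g_{r+1}=2N(2+bg_r)$. By induction $g_r\le(4Nb)^r$. A theory that
is inconsistent on some size vector is inconsistent over $\mathbb{Q}$, and so
derives some \code{dom(s,s)} using at most $M$ outcomes. Renaming the values of
each feature in increasing order gives a derivation over $\{1,\ldots,M\}$.
\qed
\end{proof}

With six features, for example, six values per feature are conclusive for flat
ordinal theories. A recursive ordinal theory with seven rules can pass the
check with $2^{31}$ values per feature and fail it with one more.

\section{Algorithmic properties}\label{sec:alg}

We now take a flat ordinal theory and a size vector as input, so our bounds
concern combined complexity. Consistency is in PSPACE, because a cycle can be
guessed one outcome at a time.

\subsection{Consistency on schedulable sizes}

\begin{theorem}\label{th:easy}
For schedulable $\m$, and in particular when every $m_i\ge N$, consistency of a
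flat ordinal theory $P$ on $\m$ can be decided in time polynomial in the size
of $P$.
\end{theorem}
\begin{proof}
By Theorem~\ref{th:main}, $P$ is consistent on $\m$ exactly when it is
lexicographic. Apply Lemma~\ref{lem:sieve}. \qed
\end{proof}

\subsection{Consistency just below the threshold}

\begin{theorem}\label{th:hard}
For every $\varepsilon>0$, consistency of flat ordinal theories with $N$
features on $(m,\ldots,m)$ is PSPACE-complete, even when
$m\ge N-N^{\varepsilon}$.
\end{theorem}
\begin{proof}
A CNF formula $\varphi(y,y')$ on two tuples of $n\ge1$ Boolean variables
defines a directed graph on $\{0,1\}^n$. Deciding whether this graph has a
cycle is a form of Orlin's periodic satisfiability problem \cite{orlin}, and is
PSPACE-hard. One way to see this is to start from consistency of generalized
CP-nets \cite{gltw}, write the flip relation in CNF with auxiliary variables,
and include those variables in $y$, leaving their copies in $y'$ unconstrained.
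We construct a theory that is inconsistent exactly when the graph has a cycle.

Let $\varphi$ have $\ell$ clauses. Put $L=3(4n+\ell)$,
$m=(L+3)^{\lceil1/\varepsilon\rceil}$ and $q=\lfloor(m-1)/3\rfloor$. Then
$m\ge\max\{10,6n+2\}$, and therefore $3q<m\le4q$.

We use $m$ {\em cells}. The cell $\ph$ holds a phase in $\mathbb{Z}_3$. A
further $6n$ Boolean cells form $n$-bit registers $R_c$ and $R'_c$ for
$c\in\mathbb{Z}_3$. The remaining cells, of which there is at least one, have a
single value. An {\em atom} is a statement ``cell $=$ value''. The condition
\[
\Psi:\quad\bigwedge_{c\in\mathbb{Z}_3}\Bigl(\ph=c\ \to\
R_c=R'_c\wedge R_{c+1}=R'_{c+1}\wedge\varphi(R_c,R_{c+1})\Bigr)
\]
can be written as $L$ clauses, each a disjunction of atoms of $\ph$ and of the
Boolean cells. Fix a set $Q$ of $q$ cells other than $\ph$. The theory has one
sign vector, and hence one rule, for each atom. Its features are as follows.
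\begin{itemize}
\item Each cell has a {\em clock feature}, which is $-$ on the atoms of that
cell and $+$ on all others.
\item Each clause of $\Psi$ has a {\em clause feature}, which is $-$ on the
atoms of that clause and $+$ on all others.
\item Each $c\in\mathbb{Z}_3$ has a {\em phase feature}, which is $-$ on the
atom $\ph=c$, is $+$ on the atoms of the cells in $Q$, and is $0$ otherwise.
\end{itemize}
Thus $N-m=L+3\le N^{\varepsilon}$, and the construction takes polynomial time.

Suppose that the theory has a cycle. Repeating it gives a two-way infinite word
of atoms in which all runs are shorter than $m$. By the clock features, each
{\em window} of $m$ consecutive letters contains an atom of every cell, hence
exactly one. So the cells recur with period $m$, each window is an assignment
to the cells, and consecutive windows differ in at most one cell. By the clause
features, every window satisfies $\Psi$.

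If three consecutive atoms of $\ph$ all avoided a value $c$, the phase feature
of $c$ would have a run of at least $4q\ge m$ plus signs. So the phase always
advances by $1$, or always by $-1$. Reversing the word preserves run lengths,
so we may assume the former.

Consider a maximal stretch of windows with $\ph=c$. Throughout it, $R_c=R'_c$
and $R_{c+1}=R'_{c+1}$. As cells change one at a time, these registers are
constant on the stretch, and their values satisfy $\varphi(R_c,R_{c+1})$.
Passing to the next stretch changes only $\ph$, so $R_{c+1}$ keeps its value.
Successive stretches therefore trace an infinite walk in the graph of
$\varphi$, which must have a cycle.

Conversely, let $y^0,y^1,\ldots$ be an infinite walk in the graph. Order the
cells with $\ph$ last. Begin a word by listing the atoms of an assignment with
$\ph=0$, $R_0=R'_0=y^0$ and $R_1=R'_1=y^1$. In round $r=0,1,\ldots$ list the
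cells again in the same order. Write $y^{r+2}$ into $R_{r+2}$ and $R'_{r+2}$,
keep the other registers, and end with $\ph=r+1$; register indices and phases
are taken modulo $3$.

Every window satisfies $\Psi$ and contains an atom of a single-valued cell. So
every window contains both signs of each clock and clause feature. A phase
feature has runs of one minus sign, and runs of at most $3q<m$ plus signs. All
prefixes of the word are thus admissible, and the theory is inconsistent by
Lemma~\ref{lem:words}. \qed
\end{proof}

\section{Conclusion and future work}\label{sec:concl}

For flat ordinal LCP theories, a consistency check carries over to all domains
exactly when the domain sizes admit a pinwheel schedule. The single theory
$A_N$ detects every failure of this property. For equal sizes the threshold is
$N$, and consistency passes from PSPACE-complete to polynomial within
$N^{\varepsilon}$ of it. Recursion with two goals per rule already makes the
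threshold doubly exponential.

Several cases remain open. We have not determined the complexity of consistency
for $m=N-k$ with $k$ fixed, or the threshold for recursive rules with a single
goal. Our results also do not cover hard constraints, constants on the ordered
features, or rules that compare different features on a common scale.

\end{document}
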